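\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{tikz}

\newcommand{\p}{{\rm P}}
\newcommand{\rp}{{\rm RP}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\newcommand{\prob}[3]{
\begin{description}
  \item[Name:] #1
  \item[Given:] #2
  \item[Question:] #3
\end{description}}

\begin{document}

\title{Using One Matching Gadget to Solve 2-Approval Control by
Replacing Voters and 2-Veto Priced Bribery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matching is a basic tool for showing that election-attack problems are easy.
Fitzsimmons and Hemaspaandra (2023) used it to prove that constructive control
by replacing voters for 2-Approval is in \p, and that priced bribery for 2-Veto
is in \p. They design a separate $b$-matching problem on a multigraph for each
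result and then convert it to weighted perfect matching. We give a simpler proof
of both theorems. By looking at the voters who are left out of a 2-Approval
election, and at those who take part in a 2-Veto election, we send both problems
directly to the same simple graph. The only result we assume is Edmonds's
algorithm for minimum-weight perfect matching. The proof also covers priced
control by replacing voters and priced bribery for both rules, with unique or
nonunique winners.
\end{abstract}

\section{Introduction}

Elections let a group of agents with different preferences reach a joint
decision, and so it matters how hard it is to tamper with them. In electoral
control~\cite{BTT92}, a chair tries to make a preferred candidate win by changing
the structure of the election, for example by exchanging some of the voters for
equally many unregistered ones~\cite{LNR15}. In bribery~\cite{FHH09}, an agent
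pursues the same goal by paying voters to vote differently. We look at these
attacks for 2-Approval and 2-Veto, where a voter singles out two candidates and
so can be viewed as an edge.

Lin~\cite{Lin11} used matchings and edge covers to classify many attacks on these
rules. Control by replacing voters for 2-Approval was the one case that
Erd\'elyi et al.~\cite{ENR21} left open in their study of control. Fitzsimmons
and Hemaspaandra placed it first in \rp~\cite{FH22a} and then in
\p~\cite{FH22b,FH23}. The proof in~\cite{FH23}, which is the simplest earlier
proof we know, has three steps. An exchange argument fixes the final score of the
preferred candidate. The election is then turned into a multigraph with degree
constraints, in which a slack vertex and bundles of parallel padding edges absorb
the points that the candidates could have received but did not. Finally, a
construction of Tutte~\cite{Tut54} turns this multigraph into an instance of
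weighted perfect matching. For 2-Veto priced bribery, \cite{FH23} gives a second
and much longer argument, with two enumerated parameters, two auxiliary vertices,
and three kinds of edges.

Our proof starts from the voters who do \emph{not} take part in the final
election. If there are $m$ unregistered voters, then exactly $m$ voters are left
out, however many are replaced. So exactly $2m$ approvals are thrown away, and we
provide $2m$ slots to hold them. A candidate who has to lose $q$ points gets its
name written on $q$ of the slots. The same slots thus enforce both the size of
the electorate and the scores, and there is no unused capacity to absorb.

Our contributions are the following.
\begin{itemize}
\item We prove that control by replacing voters for 2-Approval is in \p\
(Theorem~\ref{thm:app}) with a single gadget (Lemma~\ref{lem:select}). The proof
has no exchange argument and no intermediate $b$-matching problem.

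\item We obtain that priced bribery for 2-Veto is in \p\
(Theorem~\ref{thm:veto}) in a few more lines, with no further graph construction.
Priced replacement and the unique-winner model need only different numbers
(Theorem~\ref{thm:general}).

\item We observe that the appeal to weighted matching is not an artifact of the
proof: minimum-weight perfect matching with weights 0 and 1 reduces to control by
replacing voters for 2-Approval (Theorem~\ref{thm:converse}).
\end{itemize}

Theorems~\ref{thm:app} and~\ref{thm:veto} are due to Fitzsimmons and
Hemaspaandra, and what we offer is a shorter route to them. From their
paper~\cite{FH23} we keep the ideas of pooling registered and unregistered
voters, counting replacements by weights, trying every final score, and viewing
bribery as replacement from a supply of all possible votes. (They use the last
two in their priced extensions for 2-Approval.) The parts of our gadget are
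classical. Splitting an edge into two adjacent vertices that can be absorbed at
its endpoints is Tutte's idea~\cite{Tut54}, and our blank slots are a form of the
textbook device for prescribing the size of a matching. In matroid language,
Lemma~\ref{lem:select} solves a weighted parity problem for a transversal matroid,
and Tong, Lawler, and Vazirani~\cite{TLV84} reduced such problems to matching. In
voting, Celis, Huang, and Vishnoi~\cite[Appendix~C]{CHV18} solve a closely
related selection problem for committees by way of weighted $b$-matching. We
prove the lemma from scratch and assume none of these results.

\section{Preliminaries}

An election $(C,V)$ has a set $C$ of candidates and a collection $V$ of voters,
each of whom ranks all the candidates. Under 2-Approval a voter gives a point to
each of their top two candidates, and the winners are the candidates with the
most points. Under 2-Veto a voter vetoes their bottom two candidates, and the
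winners are the candidates vetoed least often. A lone candidate always wins, so
we assume that $\|C\| \ge 2$.

Under either rule, all that matters about a voter is a two-element subset of $C$,
which we call the voter's \emph{ballot}. We identify voters with their ballots,
keeping in mind that different voters with equal ballots are different members of
a collection. For a collection $X$ of ballots, $d_X(c)$ is the number of ballots
in $X$ that contain $c$. For a function $f$ on ballots,
$f(X) = \sum_{x \in X} f(x)$.

\subsection{Election-Attack Problems}

We study the same two problems as~\cite{FH23}. Voters are listed individually,
numbers are written in binary, and a tie counts as a win unless we say otherwise.

\prob{${\cal R}$-Constructive Control by Replacing Voters (CCRV)~\cite{LNR15}}
{An election $(C,V)$, unregistered voters $W$, a candidate $p \in C$, and an
integer limit $k$ with $0 \le k \le \|V\|$.}
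{Can we choose $V' \subseteq V$ and $W' \subseteq W$ with
$\|V'\| = \|W'\| \le k$ so that $p$ wins $(C,(V - V') \cup W')$
under~${\cal R}$?}

\prob{${\cal R}$-\$Bribery~\cite{FHH09}}
{An election $(C,V)$, prices $\pi: V \to \mathbb{N}$, a candidate $p \in C$, and
a budget $k \in \mathbb{N}$.}
{Can we make $p$ win under ${\cal R}$ by rewriting the votes of some
$V' \subseteq V$ with $\pi(V') \le k$?}

\subsection{Matching}

A perfect matching of a graph is a set of edges that meets every vertex exactly
once. The following is the only result that we use without proof.

\begin{theorem}[Edmonds~\cite{Edm65}]\label{thm:edmonds}
Given a simple graph with integer edge weights, one can in polynomial time find a
perfect matching of minimum total weight or determine that there is no perfect
matching.
\end{theorem}

See Schrijver~\cite[Chapter~26]{Sch03} for an exposition. Both of our voting
problems will turn out to be rewordings of the problem below, once the final
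score of $p$ is chosen.

\prob{Ballot Selection}
{Candidates $C$, a candidate $p \in C$, a collection $U$ of ballots, weights
$\omega: U \to \mathbb{Z}$, quotas $q: C \to \mathbb{N}$, and integers $t$ and
$\ell$ with $0 \le t \le \|U\|$.}
{Is there a $T \subseteq U$ with $\omega(U - T) \le \ell$ such that
\begin{equation}\label{eq:quota}
\|T\| = t, \qquad d_T(p) = q(p), \qquad
d_T(c) \ge q(c) \ \text{ for all } c \ne p\,?
\end{equation}}

\begin{lemma}\label{lem:select}
Ballot Selection is in \p.
\end{lemma}

\begin{proof}
A collection $T$ of $t$ ballots has $\sum_c d_T(c) = 2t$, so we reject if
$\sum_c q(c) > 2t$. Otherwise we build the following simple graph $G$.
\begin{description}
\item[Halves] Each ballot $u = \{a,b\}$ in $U$ has two vertices of its own, an
$a$-half and a $b$-half, joined by a ballot-edge of weight $\omega(u)$.

\item[Slots] There are $2t$ more vertices, called slots. For each candidate $c$
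we label $q(c)$ of them with $c$, and we leave the rest blank. A slot labeled $c$
is joined to every $c$-half. A blank slot is joined to every half that is not a
$p$-half. These edges have weight 0.
\end{description}
Say that a perfect matching \emph{splits} a ballot if it does not use that
ballot's edge. If $T$ is the collection of split ballots, the matching has weight
$\omega(U - T)$. So by Theorem~\ref{thm:edmonds} it suffices to show that $T$ is
the collection split by some perfect matching if and only if $T$
satisfies~\eqref{eq:quota}.

Suppose that a perfect matching splits exactly the ballots in $T$. Then it pairs
the halves of these ballots with the $2t$ slots, one to one, and so $\|T\| = t$.
The slots labeled $c$ receive $c$-halves, so $d_T(c) \ge q(c)$. Equality holds
for $p$, because no other slot can receive a $p$-half.

Conversely, suppose that $T$ satisfies~\eqref{eq:quota}. Take the ballot-edges of
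$U - T$. For each $c$, match the slots labeled $c$ to $q(c)$ of the $c$-halves of
$T$. This uses up the $p$-halves of $T$. It leaves $2t - \sum_c q(c)$ halves and
equally many blank slots, which we pair arbitrarily.
\end{proof}

\section{2-Approval-CCRV is in P}

We can now prove the main theorem, which is Theorem~3 of~\cite{FH23}.

\begin{theorem}\label{thm:app}
2-Approval-CCRV is in \p.
\end{theorem}

\begin{proof}
Let $U = V \cup W$, and let $\omega$ be 0 on $V$ and 1 on $W$. Choosing
$V' \subseteq V$ and $W' \subseteq W$ is the same as choosing the collection
$T = V' \cup (W - W')$ of voters in $U$ who are left out. We have
$\|V'\| = \|W'\|$ if and only if $\|T\| = \|W\|$, and we have
$\|W'\| = \omega(U - T)$.

The final score of $c$ is $d_U(c) - d_T(c)$. So $p$ wins with score $s$ if and
only if $d_T(p) = d_U(p) - s$ and $d_T(c) \ge d_U(c) - s$ for all $c \ne p$.
Hence control is possible if and only if, for some $s \in \{0,\dots,d_U(p)\}$,
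the answer to Ballot Selection with
\[
t = \|W\|, \qquad \ell = k, \qquad q(c) = \max(0,\, d_U(c) - s)
\]
is yes. We try each $s$, using Lemma~\ref{lem:select}.
\end{proof}

\begin{example}\label{ex:app}
Let $k = 1$, let $V$ consist of $\{a,p\}$, $\{a,c\}$, and $\{a,b\}$, and let $W$
consist of $\{b,c\}$ and $\{b,p\}$. Then $d_U(a) = d_U(b) = 3$ and
$d_U(c) = d_U(p) = 2$. There are $2\|W\| = 4$ slots. For $s = 2$, one is labeled
$a$, one is labeled $b$, and two are blank. The matching in Figure~\ref{fig:app}
has weight 1 and splits $\{a,b\}$ and $\{b,c\}$. It thus replaces $\{a,b\}$ by
$\{b,p\}$, after which $p$ is a winner with two points.
\end{example}

\begin{figure}[t]
\begin{center}
\begin{tikzpicture}[scale=0.88,
  half/.style={circle,draw,fill=white,inner sep=0pt,minimum size=5.5mm},
  slot/.style={rectangle,draw,fill=white,inner sep=0pt,minimum size=5.5mm}]
\foreach \i/\x/\lab in {1/0/a,2/1.2/p,3/2.5/a,4/3.7/c,5/5/a,6/6.2/b,7/8/b,8/9.2/c,9/10.5/b,10/11.7/p}
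  \node[half] (h\i) at (\x,0) {$\lab$};
\node[slot] (sa) at (3.8,-2.6) {$a$};
\node[slot] (sb) at (5.4,-2.6) {$b$};
\node[slot] (s1) at (7.0,-2.6) {};
\node[slot] (s2) at (8.6,-2.6) {};
\foreach \i in {1,3,5} \draw[gray!60] (sa) -- (h\i);
\foreach \i in {6,7,9} \draw[gray!60] (sb) -- (h\i);
\foreach \i in {1,3,4,5,6,7,8,9} {
  \draw[gray!60] (s1) -- (h\i);
  \draw[gray!60] (s2) -- (h\i);
}
\draw[gray!60] (h5) -- (h6) (h7) -- (h8);
\draw[line width=1.6pt] (h1) -- (h2) (h3) -- (h4) (h9) -- (h10)
  (h5) -- (sa) (h6) -- (sb) (h7) -- (s1) (h8) -- (s2);
\foreach \x/\wt in {0.6/0,3.1/0,5.6/0,8.6/1,11.1/1}
  \node at (\x,0.35) {\small $\wt$};
\node at (3.1,1.05) {$V$};
\node at (9.85,1.05) {$W$};
\end{tikzpicture}
\end{center}
\caption{The graph for Example~\ref{ex:app} with $s = 2$. Circles are halves and
squares are slots. Ballot-edges are marked with their weights, and a perfect
matching is drawn in bold.}
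\label{fig:app}
\end{figure}

Our graph has $2\|V\| + 4\|W\|$ vertices, whatever the number of candidates. The
simple graph produced by the two reductions in~\cite{FH23} has at least
$2(\|C\|-1)s$ vertices for the padding edges alone. On the other hand, we solve
one matching problem for each $s$, whereas the exchange argument of~\cite{FH23}
singles out one value of $s$. That saving is available here too, but membership
in \p\ does not require it.

\section{2-Veto-\$Bribery}

Next we prove Theorem~4 of~\cite{FH23}. Under 2-Veto the winning condition
already consists of lower bounds, so this time we select the voters who do take
part.

\begin{theorem}\label{thm:veto}
2-Veto-\$Bribery is in \p.
\end{theorem}

\begin{proof}
Let $n = \|V\|$, let $W$ consist of $n$ new copies of each of the
$\binom{\|C\|}{2}$ possible ballots, and let $U = V \cup W$. Let $\omega$ be
$\pi$ on $V$ and 0 on $W$. A bribery gives a collection $T \subseteq U$ of size
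$n$, consisting of the unbribed voters and, for each bribed voter, a separate
copy in $W$ of their new ballot. Conversely, every $T \subseteq U$ of size $n$
arises in this way, by bribing the voters in $V - T$ to cast the equally many
ballots in $T \cap W$. The cost of the bribery is $\pi(V - T) = \omega(U - T)$.

Now $p$ wins with $s$ vetoes if and only if $d_T(p) = s$ and $d_T(c) \ge s$ for
all $c \ne p$. So we apply Lemma~\ref{lem:select} with $t = n$, $\ell = k$, and
all quotas equal to $s$, and accept if the answer is yes for some
$s \in \{0,\dots,n\}$.
\end{proof}

\section{Pushing the Gadget Further}

The proofs of the two theorems are now complete. In this section we record what
else the gadget gives, and we ask whether weighted matching could be avoided.

In priced CCRV~\cite[Section~6]{FH23} there are prices
$\pi: V \cup W \to \mathbb{N}$ and a budget $k \in \mathbb{N}$, and the chair must
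choose $V'$ and $W'$ with $\|V'\| = \|W'\|$ and $\pi(V') + \pi(W') \le k$.
Fitzsimmons and Hemaspaandra show that this problem and \$Bribery are in \p\ for
2-Approval, and they remark that their proofs adapt to the unique-winner model,
in which $p$ must win alone. Here all of these variants are changes of
parameters.

\begin{theorem}\label{thm:general}
For 2-Approval and for 2-Veto, the problems CCRV, priced CCRV, and \$Bribery are
in \p, in both the nonunique-winner and the unique-winner model.
\end{theorem}

\begin{proof}
It suffices to treat priced CCRV. Indeed, CCRV is the case where $\pi$ is 0 on
$V$ and 1 on $W$, and, as in the proof of Theorem~\ref{thm:veto}, \$Bribery is
the case where $W$ has $\|V\|$ copies of each ballot, all of price 0. Let
$U = V \cup W$.

For 2-Approval, take $T$, $t$, and the quotas as in the proof of
Theorem~\ref{thm:app}, and let $\omega$ be $-\pi$ on $V$ and $\pi$ on $W$. Then
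$\omega(U - T) = \pi(V') + \pi(W') - \pi(V)$, so we set $\ell = k - \pi(V)$.

For 2-Veto, let $T = (V - V') \cup W'$, take $t$ and the quotas as in the proof
of Theorem~\ref{thm:veto}, and let $\omega$ be $\pi$ on $V$ and $-\pi$ on $W$.
Then $\omega(U - T) = \pi(V') + \pi(W') - \pi(W)$, so we set
$\ell = k - \pi(W)$.

In the unique-winner model each $c \ne p$ must end with at most $s - 1$ points
under 2-Approval, or at least $s + 1$ vetoes under 2-Veto. So for $c \ne p$ we
use the quota $\max(0,\, d_U(c) - s + 1)$ or $s + 1$, respectively.
\end{proof}

One might hope for a still simpler proof that has nothing to do with weighted
matching. However, every polynomial-time algorithm for 2-Approval-CCRV gives one
for minimum-weight perfect matching in general graphs with weights 0 and~1. This
is the counterpart of the reduction in~\cite[Theorem~12]{FH22b} from Exact
Perfect Matching to the problem of replacing \emph{exactly} $k$ voters.

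\begin{theorem}\label{thm:converse}
The following problem polynomial-time many-one reduces to 2-Approval-CCRV: given
a simple graph $H$ with $2h \ge 2$ vertices and edge weights in $\{0,1\}$, and an
integer $\ell$ with $0 \le \ell \le h$, does $H$ have a perfect matching of
weight at most~$\ell$?
\end{theorem}

\begin{proof}
Let $r$ be the number of edges of weight 0 and let $z$ be a vertex of $H$. The
candidates are the vertices of $H$, two new candidates $p$ and $p'$, and $2r$
dummy candidates grouped into $r$ disjoint pairs. The registered ballots are the
edges of weight 0, one $\{p,p'\}$, and $h$ copies of $\{p',z\}$. The unregistered
ballots are the edges of weight 1 and the $r$ dummy pairs. There are
$n = r + 1 + h$ registered voters and $2n$ candidates. Let $k = r + \ell \le n$.

After any replacement, the $2n$ candidates share $2n$ points and $p$ has at most
one. So $p$ wins if and only if every candidate has exactly one point. This
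happens if and only if the final ballots are $\{p,p'\}$, the $r$ dummy pairs, and
the edges of a perfect matching $M$ of $H$. Every such collection has size $n$,
and its number of unregistered voters is $r$ plus the weight of $M$. So it is
within the limit $k$ if and only if $M$ has weight at most $\ell$.
\end{proof}

\section{Conclusion}

We gave one short proof that control by replacing voters and priced bribery are
in \p\ for 2-Approval and 2-Veto. In each problem a fixed number of voters take
part and a fixed number are left out. Once the score of the preferred candidate
is chosen, the other candidates impose only lower bounds on one of these two
groups, and labeled slots express those bounds and the size of the group at the
same time. Choosing the group with the lower bounds may also shorten other
reductions from voting problems to matching.

\end{document}
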